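# The Exact Depth of Relations in Antichain-Lattice Decompositions of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Clark and Raviv showed that antichain-indexed information atoms do not determine mutual information, although they do determine the joint entropy of three variables when there is no separate target. They proposed supplementing the atoms with relations. We ask how many layers of relations are needed, and answer the question for linear systems over a finite field. Such a system has canonical amounts of atoms, of relations among atoms, of relations among those relations, and so on, each indexed by antichains. We prove that recovering the mutual information of $n\ge3$ sources from these amounts takes exactly $\binom{n}{\lfloor n/2\rfloor}-2$ layers of relations. Recovering the joint entropy of $n\ge3$ variables takes exactly $\binom{n-1}{\lfloor (n-1)/2\rfloor}-2$. If any one of these layers is withheld, no reconstruction rule exists, even when all other layers are known. In particular, System Information Decomposition has a summation rule for any number of linear variables, but atoms alone fail from four variables on.

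## I. Introduction

Partial Information Decomposition (PID) [1] divides the information that sources $\mathbf S=(S_1,\dots,S_n)$ carry about a target $T$ into atoms. Each atom is labeled by an antichain, which lists the minimal source groups able to recover it. For three or more sources, natural requirements on the atoms conflict [2], [3]; see [4] for a survey. Rauh [5] suggested that the lattice lacks terms for higher-order redundancy, and Sevostianov and Feinerman [6] traced synergy to a failure of distributivity.

Lyu, Clark and Raviv [7], following their work in [8], [9], gave two contrasting results. Two three-source systems can have equal atoms and different values of $I(\mathbf S;T)$. Yet in the target-free case $T=(S_1,S_2,S_3)$, their System Information Decomposition (SID) recovers $H(\mathbf S)$ from ten atoms. Their counterexample uses a target different from $\mathbf S$, so it does not settle the target-free case for larger $n$. As a remedy, they propose recording relations among the atoms.

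Relations can themselves be dependent, so they can be overcounted just as atoms are. This leads to our question: *how many layers of relations must be counted before the whole is determined, and how many does removing the target save?*

We work with linear systems over a finite field, a class that contains the XOR examples of [2], [7]. Here the layers have canonical sizes $\Pi_0(\alpha),\Pi_1(\alpha),\dots$, where $\Pi_0$ gives the atoms. As in [7, Thm. 1], a reconstruction rule is an arbitrary function of the numbers attached to the full system. Write $w_n=\binom n{\lfloor n/2\rfloor}$.

We make three contributions. First, for every $n\ge4$ we give binary target-free systems, inside the model of [7], that have equal atoms and entropies differing by a factor $n/3$. Second, we extend the SID summation rule to $n$ linear variables, using orders $0,\dots,w_{n-1}-2$. Third, in our main result, we prove that each of these orders is indispensable, and likewise each of the orders $0,\dots,w_n-2$ when there is a target. Removing the target therefore saves exactly as much as removing one source:

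| $n$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Layers of relations for $I(\mathbf S;T)$ | 1 | 4 | 8 | 18 | 33 |
| Layers of relations for $H(\mathbf S)$ | 0 | 1 | 4 | 8 | 18 |

The algebra that defines the layers is known. They are Betti numbers of a module over a lattice [10], and their alternating sum is a Möbius inversion, as in the Möbius homology of Patel and Skraba [11]. Bounds on the length of resolutions over distributive lattices appear in [11]–[13]. Those results concern which layers can be nonzero. This does not settle which layers are needed: the target-free XOR system has a nonzero relation, and SID does without it.

Section II defines the layers. Section III treats SID for $n$ variables, Section IV proves the lower bounds, and Section V discusses their scope. Proofs of the lemmas and propositions are in the Appendix.

## II. Partial Information Decomposition of Linear Systems

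### A. Redundancy lattice and linear systems

A *group* is a nonempty subset of $[n]=\{1,\dots,n\}$.

**Definition 1 (Lattice and half lattice).** Let $\mathcal A_n$ be the set of nonempty antichains of groups. A group is *qualified* for $\alpha\in\mathcal A_n$ if it contains a member of $\alpha$. Write $\beta\preceq\alpha$ if every group qualified for $\alpha$ is qualified for $\beta$. Let $J(\alpha)$ be the set of maximal unqualified groups, and let $m(\alpha)=|J(\alpha)|$. The *half lattice* $\mathcal A_n^*$ consists of the antichains that contain a singleton.

Sperner's theorem gives $m(\alpha)\le w_n$. If $\{i\}\in\alpha$, then unqualified groups avoid $i$, so $m(\alpha)\le w_{n-1}$ on $\mathcal A_n^*$.

Fix any finite field $\mathbb F$, and take logarithms to base $|\mathbb F|$.

**Definition 2 (Linear system).** A *linear system* consists of subspaces $S_1,\dots,S_n,T$ of a finite-dimensional $\mathbb F$-space $V$. Each subspace is identified with the restriction to it of one uniformly random linear functional on $V$. Put $S_B=\sum_{i\in B}S_i$. The system is *target-free* if $T=S_{[n]}$.

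Thus $H(S_B)=\dim S_B$ and $I(S_B;T)=\dim(S_B\cap T)$. Direct sums correspond to joining independent systems. Define
$$W_B=S_B\cap T,\qquad R_\alpha=\bigcap_{B\in\alpha}W_B .$$
The space $R_\alpha$ is the part of $T$ that every group in $\alpha$ recovers. It is a Gács–Körner common part [14], the notion used to define redundancy in [7].

### B. Atoms and relations among atoms

For $L\subseteq J(\alpha)$, let $\alpha_{+L}$ be the antichain obtained by also declaring the members of $L$ qualified. Then $R_{\alpha_{+L}}=R_\alpha\cap\bigcap_{B\in L}W_B$.

Order $J(\alpha)$, and let $(e_B)$ be the standard basis of $\mathbb F^{J(\alpha)}$. For $L=\{B_1<\dots<B_j\}$, put $e_L=e_{B_1}\wedge\dots\wedge e_{B_j}$.

**Definition 3 (Atoms of order $j$).** The Koszul complex at $\alpha$ is
$$K_j(\alpha)=\bigoplus_{L\subseteq J(\alpha),\,|L|=j}R_{\alpha_{+L}}\otimes e_L,\qquad \partial(v\otimes e_L)=\sum_{t=1}^j(-1)^{t-1}v\otimes e_{L\setminus\{B_t\}} .$$
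The *atom of order $j$*, denoted $\Pi_j(\alpha)$, is the dimension of its $j$th homology.

Every $\beta\prec\alpha$ qualifies some member of $J(\alpha)$, so
$$\Pi_0(\alpha)=\dim R_\alpha-\dim\sum_{\beta\prec\alpha}R_\beta=H\bigl(R_\alpha\mid (R_\beta)_{\beta\prec\alpha}\bigr).$$
This is a basis-free form of the first principle of [7]: it measures what is recoverable under $\alpha$ and is not supplied by lower labels.

The higher orders are the Betti numbers of the module $\alpha\mapsto R_\alpha$ [10]. Concretely, choose $\Pi_0(\alpha)$ new generating symbols at each label. Then $\Pi_1(\alpha)$ counts the new linear relations among these symbols that appear at $\alpha$, $\Pi_2(\alpha)$ counts the new relations among relations, and so on. Our proofs use only Definition 3.

For example, take independent uniform bits $S_1,S_2$, with $S_3=S_1\oplus S_2$ and $T=\mathbf S$. Then $\Pi_0=1$ at the three labels $\{i\}\{jk\}$, and $\Pi_1=1$ at $\{12\}\{13\}\{23\}$. The entropy is $3-1$.

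The next lemma collects standard properties (compare [11, Thm. 3.13] and [13, Thm. 5.16]). Appendix A gives a direct proof.

**Lemma 1.** *For linear systems:*

*(a) $\Pi_j(\alpha)$ is additive under direct sums.*

*(b) If $R_\alpha=0$, or if $R_\alpha\subseteq W_B$ for some $B\in J(\alpha)$, then $\Pi_j(\alpha)=0$ for all $j$.*

*(c) $\Pi_j(\alpha)=0$ for $j>\max\{0,m(\alpha)-2\}$.*

*(d) $\dim R_\gamma=\sum_{\alpha\preceq\gamma}\sum_j(-1)^j\Pi_j(\alpha)$ for every $\gamma\in\mathcal A_n$.*

Taking $\gamma=\{[n]\}$ gives, for $n\ge2$,
$$I(\mathbf S;T)=\sum_{\alpha\in\mathcal A_n}\ \sum_{j=0}^{w_n-2}(-1)^j\,\Pi_j(\alpha).\tag{1}$$

## III. System Information Decomposition for $n$ Variables

We first show that atoms of order zero stop being sufficient at four variables.

In the *antichain-realizable atom model* of [7], the sources and the target are lists of latent components, subject to the following conditions:

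- The target lists every component it determines, and each of its components occurs in some source.
- The components within a source are independent.
- Each group either determines a given target component or is independent of it.

The model's atom at $\alpha$ is the joint entropy of the target components whose minimal recovering groups form $\alpha$.

**Proposition 1 (Target-free witness pair).** *For every $n\ge4$ there are two binary target-free linear systems with the same $\Pi_0(\alpha)$ for all $\alpha\in\mathcal A_n$, and with entropies*
$$(n-1)(n-2)\qquad\text{and}\qquad \tfrac n3\,(n-1)(n-2).$$
*Both admit an antichain-realizable atom model whose atoms equal $\Pi_0$.*

The construction uses blocks indexed by sets $E\subseteq[n]$ with $|E|\ge3$. A block has independent uniform bits $(u_a)_{a\in E}$, and source $i$ sees all sums $u_a\oplus u_b$ with $a,b\ne i$. The first system joins $n-2$ blocks with $E=[n]$. The second joins one block for each triple $E$. For $n=4$ the entropies are $6$ and $8$ bits. Appendix E verifies the claims.

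Relations repair this failure, and the half lattice is enough to index them. Let $p(\alpha)$ be the least $i$ for which $[i]$ is qualified, and set
$$\mathcal O_n=\{\alpha:\{p(\alpha)\}\in\alpha\}\subseteq\mathcal A_n^* .$$

**Theorem 1 (Summation rule).** *Every target-free linear system with $n\ge3$ variables satisfies*
$$H(\mathbf S)=\sum_{\alpha\in\mathcal O_n}\ \sum_{j=0}^{w_{n-1}-2}(-1)^j\,\Pi_j(\alpha).\tag{2}$$

*Proof.* We have $H(S_i\mid S_{[i-1]})=\dim S_i-\dim(S_i\cap S_{[i-1]})$. By Lemma 1(d), this is the sum of $\sum_j(-1)^j\Pi_j(\alpha)$ over the labels with $\{i\}\in\alpha$ and $p(\alpha)=i$. Sum over $i$, and apply Lemma 1(c) with $m(\alpha)\le w_{n-1}$. ∎

For $n=3$ only order zero occurs, and $\mathcal O_3$ is $\mathcal A_3^*$ without $\{3\}\{12\}$. Thus (2) reduces to the rule for $H(\mathbf S)$ in [7, SID Axiom 1].

## IV. Structural Limitations of Incomplete Layers

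Target-free atoms obey nontrivial identities, such as the symmetric synergy of [7, Prop. 1]. Such identities let (2) use about half as many layers as (1). Our main result is that they allow no further saving, even if the full lattice is available.

**Theorem 2.** *Let $n\ge4$ and $0\le r\le w_{n-1}-2$. Let $\Phi$ be any one of $H(\mathbf S)$, $H(S_n)$ and $I(S_{[n-1]};S_n)$. Over every finite field there are two target-free linear systems with $n$ variables such that:*

1. *their atoms $\Pi_j(\alpha)$ agree for all $\alpha\in\mathcal A_n$ and all $j\ne r$;*
2. *their values of $\Phi$ differ.*

The proof has two parts. We show that, at certain labels, a linear reconstruction rule must use either every possible order or none. We then find a system whose atoms all lie at such labels, each of which admits order $r$.

**Definition 4.** An antichain is *robust* if every group of size $n-2$ is qualified.

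**Lemma 2 (Forced alternation).** *Let $n\ge4$. Suppose that rational numbers $c_{j,\alpha}$ and $b_\beta$ satisfy*
$$\sum_{j,\alpha}c_{j,\alpha}\Pi_j(\alpha)=\sum_\beta b_\beta\dim R_\beta\tag{3}$$
*for all target-free linear systems over $\mathbb F$. Then $c_{j,\alpha}=-c_{j-1,\alpha}$ for every robust $\alpha$ and every $1\le j\le m(\alpha)-2$.*

The system for the second part is Shamir's threshold scheme [15]. Let $k=\lfloor(n-1)/2\rfloor$, and choose distinct $t_1,\dots,t_n$ in a finite extension $\mathbb E$ of $\mathbb F$. Set
$$S_i=\mathbb E\cdot(1,t_i,\dots,t_i^k)\subseteq T=\mathbb E^{k+1},$$
and regard these as $\mathbb F$-spaces.

**Lemma 3 (Threshold system).** *Let $n\ge4$. If the threshold system has a nonzero atom of any order at $\alpha$, then $\alpha$ is robust and $m(\alpha)\ge w_{n-1}$.*

Lemmas 2 and 3 are proved in Appendices C and D.

*Proof of Theorem 2.* Let $\mathbf v(Y)$ be the vector of atoms of orders $j\ne r$ of a target-free system $Y$. Suppose that $\mathbf v(Y)$ determines $\Phi(Y)$.

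Consider an integer relation $\sum_s\lambda_s\mathbf v(Y_s)=0$. Form one direct sum from its positive terms and another from its negative terms. By Lemma 1(a) they have the same vector $\mathbf v$, so $\sum_s\lambda_s\Phi(Y_s)=0$. Hence $\Phi$ is a rational linear function of $\mathbf v$:
$$\Phi=\sum_{j,\alpha}c_{j,\alpha}\Pi_j(\alpha),\qquad c_{r,\alpha}=0\ \text{ for all }\alpha .$$

Each choice of $\Phi$ equals $\dim R_\beta$ for some $\beta$, so Lemma 2 applies. Let $\alpha$ be robust with $m(\alpha)\ge w_{n-1}$. Since $r\le m(\alpha)-2$, alternation forces $c_{j,\alpha}=0$ for all $0\le j\le m(\alpha)-2$.

By Lemmas 1(c) and 3, $\Phi$ then vanishes on the threshold system. But there $H(\mathbf S)\ge H(S_n)=I(S_{[n-1]};S_n)=[\mathbb E:\mathbb F]>0$, a contradiction. ∎

**Corollary 1.** *Let $n\ge3$ and $0\le r\le w_n-2$. Over every finite field there are two linear systems with $n$ sources whose atoms agree in all orders $j\neq r$, and whose values of $I(\mathbf S;T)$ differ.*

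*Proof.* Apply Theorem 2 to $n+1$ variables with $\Phi=I(S_{[n]};S_{n+1})$, and take $T=S_{n+1}$. The Koszul complex at $\alpha\in\mathcal A_n$ for this target equals the target-free complex at $\alpha\cup\{\{n+1\}\}$. ∎

At the highest order there is an explicit pair, constructed in Appendix E.

**Proposition 2 (Witness pair at the last layer).** *Let $n\ge3$ and $w=w_n$. Over every finite field there are two linear systems with $n$ sources that agree in every atom of every order, except for one atom of order $w-2$. Their mutual informations are $(w-2)2^{w-2}+1$ and $(w-2)2^{w-2}$.*

For $n=3$ these are the values $3$ and $2$ of the witness pair in [7]. For $n=4$, binary systems carrying $65$ and $64$ bits agree in their atoms and in the first three layers of relations.

## V. Discussion

Equations (1) and (2), together with Theorem 2 and Corollary 1, determine which sets of orders permit reconstruction for linear systems with $n\ge3$. With a target, the set must contain $0,\dots,w_n-2$. Without one, it must contain $0,\dots,w_{n-1}-2$. In both cases these orders suffice. On linear systems, the two results of [7] correspond to the first values of these formulas, $w_3-2=1$ and $w_2-2=0$.

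We prove the summation rules only for linear systems. The impossibility statements also apply to any definition for general distributions that agrees with Definition 3 on binary linear systems. Such a decomposition needs $\Omega(2^n/\sqrt n)$ layers, with or without a target.

The lower bounds concern the amounts attached to the labels of the full system. Other data can avoid them. The coefficients of the first-order relations determine the spaces $R_\alpha$ up to isomorphism, and separate decompositions of all subsystems give $H(\mathbf S)$ through the chain rule. A relation-based decomposition of bounded depth must therefore record more than how many relations appear at each antichain.

## References

[1] P. L. Williams and R. D. Beer, "Nonnegative decomposition of multivariate information," arXiv:1004.2515, 2010.

[2] J. Rauh, N. Bertschinger, E. Olbrich, and J. Jost, "Reconsidering unique information: Towards a multivariate information decomposition," *Proc. IEEE ISIT*, 2014.

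[3] P. H. Matthias, A. Makkeh, M. Wibral, and A. J. Gutknecht, "Novel inconsistency results for partial information decomposition," arXiv:2512.16662, 2025.

[4] A. Liardi, K. J. A. Down, G. Blackburne, M. Neri, and P. A. M. Mediano, "The mathematical landscape of partial information decomposition," arXiv:2603.06678, 2026.

[5] J. Rauh, "Secret sharing and shared information," arXiv:1706.06998, 2017.

[6] I. A. Sevostianov and O. Feinerman, "Synergy as the failure of distributivity," arXiv:2404.03455, 2024.

[7] A. Lyu, A. Clark, and N. Raviv, "Structural impossibility of antichain-lattice partial information decomposition," arXiv:2604.03869, 2026.

[8] A. Lyu, A. Clark, and N. Raviv, "Multivariate partial information decomposition: Constructions, inconsistencies, and alternative measures," arXiv:2508.05530, 2025.

[9] A. Lyu, A. Clark, and N. Raviv, "The whole is less than the sum of parts: Subsystem inconsistency in partial information decomposition," arXiv:2510.14864, 2025.

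[10] W. Chachólski, A. Jin, and F. Tombari, "Realisations of posets and tameness," arXiv preprint, 2021.

[11] A. Patel and P. Skraba, "Möbius homology," arXiv:2307.01040, 2023.

[12] O. Iyama and R. Marczinzik, "Distributive lattices and Auslander regular algebras," arXiv:2009.07170, 2020.

[13] B. G. Hem, "Cross effects for functors from posets," arXiv:2604.09264, 2026.

[14] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[15] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[16] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," *Proc. CRYPTO*, 1988.

[17] L. Lovász, "Operations with structures," *Acta Math. Acad. Sci. Hungar.*, vol. 18, 1967.

[18] M. Auslander, "Representation theory of finite dimensional algebras," *Contemp. Math.*, vol. 13, 1982.

## Appendix

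### A. Proof of Lemma 1

Part (a) holds because the complex of a direct sum is the direct sum of the complexes.

Write $J=J(\alpha)$ and $m=|J|$. The complex $K(\alpha)$ is a subcomplex of $R_\alpha\otimes\Lambda\mathbb F^J$. In the larger complex, every $B\in J$ satisfies
$$\partial(e_B\wedge x)+e_B\wedge\partial x=x,$$
so that complex is exact when $m\ge1$. If $R_\alpha\subseteq W_B$, then $x\mapsto e_B\wedge x$ preserves $K(\alpha)$, which is therefore exact too. The case $R_\alpha=0$ is trivial. This proves (b).

For (c), we may assume $m\ge1$. Then $\partial$ is injective in degree $m$. If $m\ge2$, a cycle in $K_{m-1}(\alpha)$ has the form $\partial(v\otimes e_J)$ with $v\in R_\alpha$. Its coefficients are all $\pm v$. Every $B\in J$ lies in some $(m-1)$-subset of $J$, so $v\in W_B$ for all $B\in J$. Hence the cycle is a boundary in $K(\alpha)$.

For (d), taking Euler characteristics gives
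$$\sum_j(-1)^j\Pi_j(\alpha)=\sum_{L\subseteq J(\alpha)}(-1)^{|L|}\dim R_{\alpha_{+L}} .$$
Sum over $\alpha\preceq\gamma$, and fix $\beta\preceq\gamma$. The pairs $(\alpha,L)$ with $\alpha_{+L}=\beta$ correspond bijectively to the subsets $L$ of $\{B\in\beta:B\text{ is unqualified for }\gamma\}$. Their signs cancel unless this set is empty, which happens exactly when $\beta=\gamma$. ∎

### B. Patterns and their realization

Throughout this appendix, $n\ge3$. A *pattern* is a finite-dimensional space $N$ with a subspace $N_B$ for each group, such that $N_A\subseteq N_B$ for $A\subseteq B$ and $N_{[n]}=N$. A *morphism* $N\to N'$ is a linear map sending each $N_B$ into $N'_B$. Let $\hom(N,N')$ be the dimension of the space of morphisms.

A target-free system $Y$ is a pattern with $Y_B=\sum_{i\in B}Y_i$. Patterns are representations of a finite poset, so by the Krull–Schmidt theorem they decompose uniquely into indecomposables.

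Define the *core* of $N$ to be the pattern
$$N^\circ=\bigcap_{|A|=n-2}N_A,\qquad (N^\circ)_B=N^\circ\cap N_B .$$
Taking cores preserves isomorphisms and direct sums.

Write $\mathbf 1$ for an all-ones vector. For a group $B$, let $P^B$ be the target-free system on $\mathbb F^B/\mathbb F\mathbf 1$ whose $i$th source is spanned by the $i$th basis vector if $i\in B$, and is zero otherwise. A vector lies in $(P^B)_A$ exactly when it is constant on $B\setminus A$. Hence $(P^B)^\circ=0$. Moreover, for target-free $Y$,
$$\hom(P^B,Y)=\dim\ker\Bigl(\bigoplus_{i\in B}Y_i\xrightarrow{\ \text{sum}\ }Y\Bigr).\tag{4}$$

The next construction shares each $N_B$ additively among the members of $B$, as in [16].

**Lemma 4.** *Every pattern $N$ is a subspace of a target-free system $\widehat N$ such that:*

*(a) $N\cap\widehat N_A=N_A$ for every group $A$;*

*(b) $(\widehat N)^\circ=N^\circ$;*

*(c) $\hom(\widehat N,Y)=\hom(N,Y)+\sum_B\dim N_B\cdot\hom(P^B,Y)$ for every target-free $Y$.*

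*Proof.* Consider pairs $(v,x)$, where $v\in N$ and $x$ has an entry $x_{B,i}\in N_B$ for each group $B$ and each $i\in B$. Let $\widehat N$ be the quotient of this space by the pairs
$$\Bigl(\sum_Bu_B,\ (-u_B)_{B,i}\Bigr),\qquad u_B\in N_B .$$
The map $v\mapsto(v,0)$ embeds $N$ in $\widehat N$. Let source $i$ consist of the classes $(0,x)$ with $x$ supported on the entries $(B,i)$.

The class of $(v,x)$ lies in $\widehat N_A$ if and only if there are $u_B\in N_B$ with
$$v+\sum_Bu_B=0,\qquad x_{B,i}=u_B\ \text{ for all }B\text{ and all }i\in B\setminus A.\tag{5}$$
Since $N_{[n]}=N$, the sources span $\widehat N$.

For $x=0$, condition (5) says that $v\in\sum_{B\subseteq A}N_B=N_A$. This proves (a).

Suppose $(v,x)$ lies in the core. For distinct $i,l\in B$, condition (5) with $A=[n]\setminus\{i,l\}$ gives $x_{B,i}=x_{B,l}$. So the class has a representative with $x=0$, and it lies in $N$. Now (b) follows from (a).

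A morphism $\widehat N\to Y$ consists of linear maps $\phi:N\to Y$ and $\phi_{B,i}:N_B\to Y_i$ satisfying $\sum_{i\in B}\phi_{B,i}=\phi|_{N_B}$. Such maps $\phi_{B,i}$ exist exactly when $\phi$ is a morphism of patterns. For $\phi=0$, they form a space of dimension $\sum_B\dim N_B\cdot\hom(P^B,Y)$, by (4). This proves (c). ∎

We also need a case of Lovász's counting argument [17]; see [18] for its analogue for modules.

**Lemma 5.** *If target-free systems $X,X'$ satisfy $\hom(X,Y)=\hom(X',Y)$ for all target-free $Y$, then $X\cong X'$.*

*Proof.* Call a morphism *onto* if it maps each source onto the corresponding source. Every morphism into $Y$ is onto exactly one system given by subspaces $Y_i'\subseteq Y_i$. Since $\mathbb F$ is finite, induction on $\sum_i\dim Y_i$ shows that $X$ and $X'$ have equally many morphisms onto each $Y$. Taking $Y=X$ and $Y=X'$ shows that each maps onto the other. By dimension, these maps are isomorphisms. ∎

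### C. Proof of Lemma 2

We turn (3) into an isomorphism of systems, and then compare their cores.

**Step 1 (Cycles).** Let $z_j(\alpha)$ be the dimension of the space of cycles in $K_j(\alpha)$. Then
$$\Pi_j(\alpha)=z_j(\alpha)+z_{j+1}(\alpha)-\dim K_{j+1}(\alpha).$$
Each $\dim K_j(\alpha)$ is a fixed integer combination of the functions $\dim R_\beta$, and $z_0(\alpha)=\dim R_\alpha$. By Lemma 1(c) and descending induction, $z_j(\alpha)$ is also such a combination for $j\ge\max\{1,m(\alpha)-1\}$. Thus (3) takes the form
$$\sum_\alpha\sum_{j=1}^{m(\alpha)-2}a_{j,\alpha}\,z_j(\alpha)+\sum_\beta b'_\beta\dim R_\beta=0,\qquad a_{j,\alpha}=c_{j,\alpha}+c_{j-1,\alpha},\tag{6}$$
with rational $b'_\beta$. We must show that $a_{j,\alpha}=0$ for robust $\alpha$.

**Step 2 (Test patterns).** Let $D^\beta$ be the pattern equal to $\mathbb F$ at the groups qualified for $\beta$, and zero elsewhere. For a target-free system $Y$ we have $\hom(D^\beta,Y)=\dim R_\beta$.

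Now fix $\alpha$, write $J=J(\alpha)$ and $m=|J|$, and let $1\le j\le m-2$. Let $Q=\mathbb F^J/\mathbb F\mathbf 1$, and let $q_B$ and $q_L$ be the images of $e_B$ and $e_L$. Define a pattern $C=C^{j,\alpha}$ on $\Lambda^jQ$ by
$$C_B=\begin{cases}\Lambda^jQ,&B\text{ qualified for }\alpha,\\ q_B\wedge\Lambda^{j-1}Q,&B\in J,\\0,&\text{otherwise.}\end{cases}$$

We claim that $\hom(C^{j,\alpha},Y)=z_j(\alpha)$. Associate with a linear map $\phi:\Lambda^j\mathbb F^J\to R_\alpha$ the chain $\sum_L\phi(e_L)\otimes e_L$. This chain lies in $K_j(\alpha)$ exactly when $\phi(e_B\wedge\Lambda^{j-1}\mathbb F^J)\subseteq Y_B$ for all $B\in J$. The coefficient of $e_M$ in its boundary is $\phi(\mathbf 1\wedge e_M)$. So the chain is a cycle exactly when $\phi$ factors through $\Lambda^jQ$. These are the conditions for $\phi$ to define a morphism $C\to Y$, which proves the claim.

**Step 3 (The patterns $C^{j,\alpha}$ are indecomposable and distinct).** Any $m-1$ of the vectors $q_B$ form a basis of $Q$. Hence $\bigcap_{B\in L}C_B=\mathbb Fq_L$ for every $L\subseteq J$ of size $j$. An endomorphism of $C$ therefore multiplies each $q_L$ by a scalar $\lambda_L$.

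Let $M\subseteq J$ have size $j-1$. Applying the endomorphism to $\sum_{B\in J\setminus M}q_B\wedge q_M=0$ gives
$$\sum_{B\in J\setminus M}\lambda_{M\cup\{B\}}\,q_B\in\operatorname{span}\{q_B:B\in M\}.$$
Up to scaling, the only relation among the $q_B$ is $\sum_Bq_B=0$. So $\lambda_{M\cup\{B\}}$ does not depend on $B$. Any two $j$-subsets are linked by single exchanges, so all the $\lambda_L$ agree. Every endomorphism is thus scalar, and $C$ is indecomposable.

For $B\in J$,
$$\frac{\dim C_B}{\dim C}=\binom{m-2}{j-1}\Big/\binom{m-1}{j}=\frac j{m-1}\in(0,1).$$
Hence the isomorphism class of $C$ determines $J$, and with it $\alpha$ and $j$. It also follows that $\dim C\ge2$.

**Step 4 (Cores).** Let $\alpha$ be robust and $C=C^{j,\alpha}$. Then $C^\circ=C$. We claim that $C$ is not a summand of the core of any other test pattern.

- The core of $D^\beta$ has dimension at most one, so it has no such summand.
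- If $\alpha'$ is robust and $(j',\alpha')\ne(j,\alpha)$, then $C^{j',\alpha'}$ is its own core, and Step 3 applies.
- If $\alpha'$ is not robust, choose a group $A$ of size $n-2$ that is unqualified for $\alpha'$, and a group $F\subset A$ of size $n-3\ge1$. Then $F$ is unqualified and not maximal for $\alpha'$, so $C^{j',\alpha'}$ and its core vanish at $F$. On the other hand, $\alpha$ is robust, so $F$ is either qualified for $\alpha$ or a member of $J(\alpha)$. Thus $C_F\ne0$, and $C$ is not a summand.

**Step 5 (Conclusion).** By Step 2 and Lemma 4(c), equation (6) becomes
$$\sum_{j,\alpha}a_{j,\alpha}\hom\bigl(\widehat{C^{j,\alpha}},Y\bigr)+\sum_\beta b'_\beta\hom\bigl(\widehat{D^\beta},Y\bigr)+\sum_Bd_B\hom(P^B,Y)=0$$
for all target-free $Y$, with rational constants $d_B$. Clear denominators. Let $X$ and $X'$ be the direct sums of the systems with positive and negative coefficients respectively, taken with the corresponding multiplicities. Lemma 5 gives $X\cong X'$, and hence $X^\circ\cong X'^\circ$.

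Fix a robust $\alpha$ and $1\le j\le m(\alpha)-2$. By Lemma 4(b), the identity $(P^B)^\circ=0$, and Step 4, the multiplicities of $C^{j,\alpha}$ in the two cores differ by exactly $a_{j,\alpha}$. The Krull–Schmidt theorem gives $a_{j,\alpha}=0$. ∎

### D. Proof of Lemma 3

We use the following count, a case of the familiar lower bound on the number of bases of a paving matroid. Let $n\ge k+1$, and let $s_1,\dots,s_n\in\mathbb E^{k+1}$ be such that any $k+1$ of them form a basis. Then for each $v\ne0$, at least $\binom{n-1}k$ of the $k$-subsets span a space that misses $v$.

This is clear for $k=0$ and for $n=k+1$. Otherwise, choose $s_i$ not parallel to $v$, and use induction on $n$. Deleting $s_i$ gives at least $\binom{n-2}k$ such subsets that avoid $i$. Passing to the quotient by $s_i$ gives at least $\binom{n-2}{k-1}$ that contain $i$. The two bounds add up to $\binom{n-1}{k}$.

Now suppose the threshold system has a nonzero atom at $\alpha$. Every group of size at least $k+1$ spans $T$, so by Lemma 1(b) no such group lies in $J(\alpha)$. All these groups are therefore qualified. Since $k+1\le n-2$ for $n\ge4$, the label $\alpha$ is robust.

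By Lemma 1(b) again, there is a nonzero $v\in R_\alpha$. Each group of size $k$ whose span misses $v$ is unqualified, and so lies in $J(\alpha)$. Hence $m(\alpha)\ge\binom{n-1}k=w_{n-1}$. ∎

### E. Proofs of Propositions 1 and 2

Fix $1\le k\le n-1$. For a family $E$ of groups of size $k$, let
$$Z(E)=\Bigl\{x\in\mathbb F^E:\sum_{B\in E} x_B=0\Bigr\}.$$
Make $Z(E)$ a pattern by assigning to a group $B$ the subspace $0$ if $|B|<k$, the subspace $Z(E\setminus\{B\})$ if $|B|=k$, and the whole space if $|B|>k$. For a family $G$ of groups of size $k$, let $\alpha(G)$ be the label whose unqualified groups are the members of $G$ and all groups of size less than $k$.

**Lemma 6.** *Suppose the spaces $W_B$ of a linear system form the pattern $Z(E)$. Then $\Pi_{|G|-2}(\alpha(G))=1$ for each $G\subseteq E$ with $|G|\ge2$, and all other atoms vanish.*

*Proof.* Suppose $\alpha$ carries a nonzero atom. By Lemma 1(b), no group of size less than $k$ is qualified, and no $B\in J(\alpha)$ has $W_B=Z(E)$. Hence $\alpha=\alpha(G)$ for some $G\subseteq E$. Since $R_\alpha=Z(G)$ is nonzero, $|G|\ge2$.

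The term of $K(\alpha)$ at $L$ is $Z(G\setminus L)$ if $L\subseteq G$, and zero otherwise. For $L\subsetneq G$ there are exact sequences
$$0\to Z(G\setminus L)\to\mathbb F^{G\setminus L}\xrightarrow{\ \text{sum}\ }\mathbb F\to0 .$$
Together they form an exact sequence of complexes $0\to K(\alpha)\to K'\to K''\to0$.

The complex $K'$ is the direct sum of the exact complexes $\Lambda\mathbb F^{G\setminus\{B\}}$ over $B\in G$. The complex $K''$ is $\Lambda\mathbb F^G$ with its top term removed, so its homology is one-dimensional and lies in degree $|G|-1$. By the long exact sequence, the homology of $K(\alpha)$ is one-dimensional and lies in degree $|G|-2$. ∎

*Proof of Proposition 1.* Take $\mathbb F=\mathbb F_2$ and $k=1$, and identify singletons with their elements. The block indexed by $E$ has $S_i=Z(E\setminus\{i\})$. Since $|E|\ge3$, any two sources span $Z(E)$, so Lemma 6 applies. The block has entropy $|E|-1$. Its atoms of order zero equal $1$ at $\alpha(\{a,b\})$ for each pair in $E$, and $0$ elsewhere.

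Each pair lies in $n-2$ triples. Both systems therefore have $\Pi_0=n-2$ at every label $\alpha(\{a,b\})$, and $\Pi_0=0$ elsewhere. Their entropies are $(n-2)(n-1)$ and $2\binom n3$.

For the model of [7], use the components $x_{ab}=u_a\oplus u_b$ of all blocks, and let $T$ list all of them. In a block with $E=[n]$, let source $i$ list $x_{i+1,b}$ for $b\notin\{i,i+1\}$, with indices modulo $n$. In a block with $E=\{a,b,c\}$, let sources $a,b,c$ list $x_{bc},x_{ac},x_{ab}$ respectively, and let every other source list two of these.

Each list is a basis of its source, and each component occurs in some source. By linearity, each group either determines a given component or is independent of it. The components with label $\alpha(\{a,b\})$ are $n-2$ independent copies of $x_{ab}$, so the model's atoms equal $\Pi_0$. ∎

*Proof of Proposition 2.* Take $k=\lfloor n/2\rfloor$, so that there are $w$ groups of size $k$. For each nonempty family $E$ of such groups, take the sources of $\widehat{Z(E)}$ with target $Z(E)$. By Lemma 4(a), this system satisfies the hypothesis of Lemma 6, and its mutual information is $|E|-1$.

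Let the first system be the direct sum over the families of even size, and the second the direct sum over those of odd size. A family $G$ with $2\le|G|<w$ lies in equally many families of each parity. By Lemma 6, the two systems therefore differ only in the atom of order $w-2$ for which $|G|=w$.

The difference and the sum of their mutual informations are
$$\sum_{E\ne\varnothing}(-1)^{|E|}(|E|-1)=1,\qquad \sum_{E\ne\varnothing}(|E|-1)=(w-2)2^{w-1}+1 .$$
These give the stated values. ∎
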